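# A $7^{k/2}/\sqrt k$ lower bound for certifying $k$-local Hamiltonians against a black-box reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Shin certify a $k$-local Hamiltonian against a known reference, to precision $\varepsilon$ in normalized Frobenius norm, in total evolution time $\mathcal O(c^k/\varepsilon)$. We ask how far this guarantee can be pushed when the reference is also a black box that runs only forward. All time bounds are uniform in the number of qubits and in the operator norms. Heisenberg scaling survives: time $\mathcal O(k(e\sqrt3)^k/\varepsilon)$ suffices. For $k\ge2$, however, every tester needs time $\Omega(7^{k/2}/(\sqrt k\,\varepsilon))$. This is tight up to $\mathcal O(k^{3/2})$ when no qubit carries more than a small, $k$-dependent fraction of the discrepancy. If distance is measured by the largest Pauli coefficient, the optimal time is $3^{k/2}/\varepsilon$ up to a factor $\mathcal O(k)$, whereas $\mathcal O(k/\varepsilon)$ suffices with a known reference. If only the difference of the two Hamiltonians is promised to be $k$-local, comparing their energies on random product states is optimal up to a factor $\mathcal O(k)$.

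## 1 Introduction

Hamiltonian certification asks whether a device implements the intended dynamics [GJW+25]. Lee and Shin [LS25] showed that locality makes this possible at the Heisenberg limit without reversing the device. They ask whether the factor $c^k$ in their evolution time can be reduced, or matched by a lower bound.

Their motivating question concerns two Hamiltonians that are both accessed through their dynamics, and the oracles listed in their Section 4 are the forward evolutions of $H$ and $H_0$. Their algorithm simulates $H-H_0$, so it runs $H_0$ backward. This is harmless in their formal problem, where $H_0$ is known. It is not available when one simulator is compared with another. We therefore ask:

> *How does the cost of certification depend on locality when neither Hamiltonian can be reversed?*

**Problem 1 (Certification against a black-box reference).** Let $H,H_0$ be unknown, traceless, $k$-local Hamiltonians on $n$ qubits. Given $e^{-itH}$ and $e^{-itH_0}$ for $t\ge0$, accept if $H=H_0$ and reject if $\|H-H_0\|_F\ge\varepsilon$, each with probability at least $2/3$.

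The tester is told $n,k,\varepsilon$ and a bound $\Lambda$ on both operator norms. It may use ancillas, arbitrary gates and adaptive measurements. We say that *time $T$ suffices* if, for every $n$ and $\Lambda$, some tester succeeds with total evolution time at most $T$ on every run. The number of queries may depend on $n$ and $\Lambda$.

### 1.1 Main results

Write the discrepancy as $\Delta=H-H_0=\sum_P\Delta_PP$. Call it *$\tau$-delocalized* if $\sum_{P:P_l\ne I}\Delta_P^2\le\tau\|\Delta\|_F^2$ for every qubit $l$. For example, a translation-invariant $k$-local discrepancy is $(k/n)$-delocalized.

**Theorem 1.1 (Frobenius norm).** Let $k\ge2$.

1. Problem 1 requires time $\Omega(7^{k/2}/(\sqrt k\,\varepsilon))$. For every $\tau>0$, this holds even if $\Delta$ is promised to be $\tau$-delocalized.
2. There is $\tau_k>0$ such that time $\mathcal O(k\,7^{k/2}/\varepsilon)$ suffices when $\Delta$ is $\tau_k$-delocalized.
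3. Without that promise, time $\mathcal O(k(e\sqrt3)^k/\varepsilon)$ suffices.

The random choice of basis in [LS25, Proposition 4.1] loses a factor $3^{k/2}$. With a black-box reference, this loss is unavoidable even for a single erroneous term.

**Theorem 1.2 (Largest Pauli coefficient).** Let $k\ge2$, and replace $\|\Delta\|_F$ in Problem 1 by $\max_P|\Delta_P|$. Time $\mathcal O(k\,3^{k/2}/\varepsilon)$ suffices. Time $\Omega(3^{k/2}/\varepsilon)$ is necessary, even if $H_0$ is 2-local and $\Delta$ is a multiple of one Pauli string. If $H_0$ is known, time $\mathcal O(k/\varepsilon)$ suffices.

For the last result, let $\psi$ be a product of independent Haar-random qubit states, and put
$$\kappa_k=\sup_\Delta\frac{\|\Delta\|_F}{\mathbb E_\psi|\langle\psi|\Delta|\psi\rangle|}.$$
The supremum is over nonzero traceless $k$-local Hermitian $\Delta$ on any number of qubits.

**Theorem 1.3 (Product states are optimal).** Suppose that in Problem 1 only $H-H_0$ is promised to be $k$-local. Then time $\mathcal O(k\,\kappa_k/\varepsilon)$ suffices and time $\Omega(\kappa_k/\varepsilon)$ is necessary.

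These lower bounds do not apply when $H_0$ is known. Their hard instances have $n$ and $\Lambda/\varepsilon$ bounded in terms of $k$ and $\tau$, but the proof gives no explicit bound. By rescaling, they also hold under $\|H\|_{\rm op},\|H_0\|_{\rm op}\le1$ once $\varepsilon$ is small enough.

### 1.2 Technical overview

**Product-state interferometry.** Two forward-only devices suffice to imprint $\langle\psi|\Delta|\psi\rangle$ on the phase of a control qubit. This gives all our black-box upper bounds.

**The background keeps a record.** For the lower bounds, both devices share a dense random background, and the discrepancy is hidden on a few qubits. In a purification, the variables conjugate to the background couplings record time integrals of the corresponding operators. The records of the couplings $\sigma_i\cdot\sigma_j$ form a matrix whose velocity is positive semidefinite. Time reversal would destroy this property.

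**Predicting a qubit from the others.** We use the record to predict each hidden qubit from averages of many other qubits, by ridge regression. The prediction error contributes negligibly to the tester's progress. Averages of many qubits almost commute, so the tester effectively probes product states. Further background terms record the energy of these states, which rules out amplitude amplification.

**The origin of the constant 7.** The square of the normalized Hermite polynomial of degree $d=k/2$ is nonnegative and has mean one. Its component of degree $2r$ has norm about $\binom dr2^r$. To realize it as a product-state energy along hidden axes, that component must be enlarged by $3^r$. The Frobenius norm is then about $\sum_r\binom dr6^r=7^d$.

### 1.3 Related work and our contributions

**Certification with a known reference.** The factor in [LS25] is $3^{7k/2}$. Bluhm et al. [BCE+26] removed the basis selection and allowed a constant-factor tolerance, still simulating $H-H_0$. Our Lemma 3.2 is a multiscale version of [LS25, Lemma 3.1].

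**Lower bounds without time reversal.** Following Tang and Wright [TW25], Escudero Gutiérrez, Lee and Zur [ELZ26] and Allen et al. [ACC+26] proved the bound $\Omega(\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$ for arbitrary Hamiltonians of norm at most one. Taking $n=k$ gives $\Omega(2^{k/2}/\varepsilon)$ for Problem 1, the best bound we know of in the literature. Those proofs use diagonal instances and $H_0=0$. Ours uses an unknown noncommuting reference, and shares with [TW25, ELZ26] the purification of a random oracle.

**Other ingredients.** Positivity as an obstruction to reversing pair interactions goes back to [JWB02]. Our potentials adapt ridge regression and exponential weights from online learning [CL06]. The denominator of $\kappa_k$ is a data-hiding norm studied in [LW13, Mon12]. Squared Hermite polynomials were used for moment comparison on the cube in [IX26], and complex analysis was applied to that problem in [EI20].

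### 1.4 Open problems

**Removing delocalization.** For unrestricted $k$-local pairs, our bounds leave the base between $\sqrt7\approx2.65$ and $e\sqrt3\approx4.71$. The inequality $\kappa_k\le7^{k/2}$ would close the gap. We prove only its Gaussian analogue.

**Weak or sparse backgrounds.** Our backgrounds are strong and all-to-all. How large must they be, and what is the complexity on a lattice?

## 2 Preliminaries

**Notation.** We have $\|\Delta\|_F^2=2^{-n}\operatorname{Tr}\Delta^2=\sum_P\Delta_P^2$. Let $\sigma=(\sigma^1,\sigma^2,\sigma^3)$ be the Pauli matrices and $\mathbb B$ the closed unit ball of $\mathbb R^3$. For $x\in\mathbb B^n$, put
$$f_\Delta(x)=\operatorname{Tr}\Big[\Delta\bigotimes_l\tfrac12(I+x_l\cdot\sigma)\Big].$$
This polynomial is affine in each $x_l$, and has degree at most $k$ if $\Delta$ is $k$-local. We write $\operatorname{avg}$ for a uniform average.

### 2.1 Useful lemmas

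**Lemma 2.1 (Hypercontractivity).** Let $\Delta$ be $k$-local. Let the $x_l$ be independent and uniform on the sphere $S^2$, or on the eight points $(\pm1,\pm1,\pm1)/\sqrt3$. Then
$$3^{-k/2}\|\Delta\|_F\le\|f_\Delta\|_2\le e^k\,\mathbb E|f_\Delta|.$$

*Proof.* Orthogonality gives $\|f_\Delta\|_2^2=\sum_P3^{-|P|}\Delta_P^2$. In both cases each linear form $b\cdot x_l$ is a Rademacher sum: on the sphere it is distributed as $|b|\sum_{j\ge1}\pm2^{-j}$. Bonami's inequality and tensorization give $\|f_\Delta\|_p\le(p-1)^{k/2}\|f_\Delta\|_2$ for $p>2$. Hölder's inequality with $p\downarrow2$ finishes the proof, as in [OD14, Theorem 9.22]. ∎

**Lemma 2.2 (Invariance principle [MOO10, Theorem 3.18]).** Let $\Delta$ be traceless, $k$-local and $\tau$-delocalized, with $\|\Delta\|_F=1$. Let $x$ be uniform on $(S^2)^n$ and $Y$ standard Gaussian in $\mathbb R^{3n}$. For $\Psi\in C^3(\mathbb R)$,
$$|\mathbb E\Psi(f_\Delta(x))-\mathbb E\Psi(f_\Delta(Y/\sqrt3))|\le C_k\sqrt\tau\,\|\Psi'''\|_\infty .$$

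This is the cited theorem for the orthonormal ensembles $\{1,\sqrt3x_l^1,\sqrt3x_l^2,\sqrt3x_l^3\}$, which are hypercontractive by the preceding proof.

**Lemma 2.3 (Gibbs variational principle).** For a probability measure $\pi$, we have $\log\mathbb E_\pi e^\phi=\max_{\pi'}\{\mathbb E_{\pi'}\phi-\mathrm{KL}(\pi'\|\pi)\}$. The maximizer has density proportional to $e^\phi$.

## 3 Sufficient conditions for certification

### 3.1 Comparing energies

**Lemma 3.1 (Interferometer).** Let $x\in(S^2)^n$ and $t>0$. Using each device for time $t$, one can produce a bit that equals 1 with probability $\sin^2(tf_\Delta(x)/2)$, up to arbitrarily small error.

*Proof.* Start a control qubit in $|+\rangle$. If it is $0$, prepare a register in the product state $x$. If it is $1$, prepare that register maximally entangled with an ancilla. Run $H$ on the register for time $s$, undo the preparation, and discard the register and ancilla. Since $H$ is traceless, the control's off-diagonal entry is multiplied by $1-isf_H(x)+\mathcal O(s^2\Lambda^2)$.

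Repeat with $H_0$, exchanging the roles of $0$ and $1$. After $t/s$ such rounds, the factor is $e^{-itf_\Delta(x)}+\mathcal O(ts\Lambda^2)$. Take $s$ small and measure the control in the $\pm$ basis. ∎

**Lemma 3.2 (Multiscale test).** Suppose an experiment with parameter $t$ costs time at most $2t$ and outputs 1 with probability at least $\mathbb E\sin^2(tX/2)$. Suppose $\mathbb E|X|\ge a$ and $\|X\|_2\le\rho\,\mathbb E|X|$. Then a schedule depending only on $a,\rho$, of total time $\mathcal O(\log(2\rho)/a)$, sees a 1 with probability at least $1-e^{-2}$.

*Proof.* Put $a'=\mathbb E|X|$. From $|X|-\min(|X|,s)\le X^2/(4s)$ we get $\mathbb E\min(|X|,\rho^2a')\ge3a'/4$. Hence $\mathbb E\min(|X|,\rho^2a)\ge3a/4$.

Let $s_j=2^ja/4$ and $p_j=\Pr[|X|\ge s_j]$, for $0\le j\le\lceil\log_2(4\rho^2)\rceil$. Integrating the tail gives $\sum_j2^jp_j\ge2$. For each $j$, run $4\cdot2^j$ experiments with $t$ uniform in $[0,2/s_j]$. Each outputs 1 with probability at least $p_j/4$, and these probabilities sum to at least 2. Each scale costs at most $64/a$. ∎

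### 3.2 The upper bounds

The following inequality is proved in Appendix A.

**Proposition 3.3 (Gaussian inequality).** Let $F(y)=\sum_SF_S\prod_{i\in S}y_i$ be a real multilinear polynomial of degree at most $k$, and let $Y$ be standard Gaussian. Then
$$\Big(\sum_S3^{|S|}F_S^2\Big)^{1/2}\le7^{k/2}\,\mathbb E|F(Y)|.$$

*Proof of the upper bounds in Theorems 1.1–1.3.* Run Lemma 3.1 with a fresh random $x$ each time, and reject on seeing a 1. If $\Delta=0$, the tester accepts with probability close to one. By Lemmas 2.1 and 3.2, time $\mathcal O(k/a)$ suffices whenever $\mathbb E|f_\Delta|\ge a$.

For $x$ uniform on $(S^2)^n$ we may take $a=\varepsilon/\kappa_k$, and $\kappa_k\le(e\sqrt3)^k$ by Lemma 2.1.

For delocalized $\Delta$, normalize $\|\Delta\|_F=1$. Proposition 3.3 gives $\mathbb E|f_\Delta(Y/\sqrt3)|\ge7^{-k/2}$. Apply Lemma 2.2 to $\Psi(s)=(s^2+7^{-k}/16)^{1/2}$. For small $\tau_k$, this gives $\mathbb E|f_\Delta(x)|\ge7^{-k/2}/2$.

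For Theorem 1.2, use the eight-point distribution. Then $f_\Delta$ is a function on a Boolean cube with Fourier coefficients $3^{-|P|/2}\Delta_P$, so we may take $a=3^{-k/2}\varepsilon$.

If $H_0$ is known, simulate $e^{-it\Delta}$ and use Bell sampling as in [LS25]. A non-identity outcome has probability $2\,\mathbb E\sin^2(tX/2)$, where $X=\xi-\xi'$ for independent uniformly random eigenvalues $\xi,\xi'$ of $\Delta$. Here $\mathbb E|X|\ge\mathbb E|\xi|\ge\max_P|\Delta_P|$. The inequality $\|\xi\|_4\le3^{k/2}\|\xi\|_2$ of [MO10] and Hölder's inequality allow $\rho=\sqrt2\cdot3^k$ in Lemma 3.2. ∎

## 4 A lower bound for general testers

All three lower bounds follow from one theorem.

**Theorem 4.1 (Product-state lower bound).** Let $\mathcal D$ be a finite list of traceless Hermitian operators on $m$ qubits. For each $\Delta\in\mathcal D$, let $A_\Delta$ be a real polynomial of total degree at most $D$ that is strictly positive on $\mathbb B^m$. Suppose that for all $x\in\mathbb B^m$,
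$$\operatorname{avg}_\Delta A_\Delta(x)\le\nu,\qquad\operatorname{avg}_\Delta\frac{f_\Delta(x)^2}{A_\Delta(x)}\le\nu.$$
Then time $1/(12000\nu)$ does not suffice to distinguish $H=H_0$ from the case where $H-H_0$ is an element of $\mathcal D$ placed on $m$ of the qubits. This holds even if $H_0$ is $\max\{D,2\}$-local.

Rescale so that $\nu=1$. Put $T=1/12000$ and $W=\max_\Delta\|\Delta\|_{\rm op}$. We assume that time $T$ suffices and derive a contradiction.

### 4.1 Panels of qubits

Take $m$ blocks of $N$ qubits, with Pauli operators $\sigma^a_{l,i}$ for $l\in[m]$ and $i\in[N]$. For $g\in[N]^m$, let $\Delta^g$ be $\Delta$ acting on the qubits $(l,g_l)$.

A *panel* is a tuple $h=(C_1,\dots,C_m)$ of $q$-element subsets of $[N]$. Define
$$x^a_{h,l}=\operatorname{avg}_{j\in C_l}\sigma^a_{l,j},\qquad\Delta^h=f_\Delta(x_h),\qquad A^h_\Delta=A_\Delta(x_h),\qquad B^h_\Delta=\Delta^h(A^h_\Delta)^{-1}\Delta^h,$$
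where products in $A_\Delta$ are symmetrized. The operator $A^h_\Delta$ is Hermitian and $D$-local.

**Lemma 4.2 (Panels are almost classical).** There is a constant $C_0$ such that, for all large $q$, all $N\ge q$ and all panels $h,h'$, we have $A^h_\Delta\succ0$ and
$$\operatorname{avg}_\Delta A^h_\Delta\preceq2,\qquad\operatorname{avg}_\Delta B^h_\Delta\preceq2,\qquad B^h_\Delta\preceq B^{h'}_\Delta+1+C_0\sum_{l,a}(x^a_{h,l}-x^a_{h',l})^2.$$

*Proof.* Put $B_\Delta=f_\Delta^2/A_\Delta$. By uniform continuity, there is $C_0$ with $B_\Delta(x)\le B_\Delta(x')+\frac12+C_0|x-x'|^2$ on $\mathbb B^m$.

Suppose there are counterexamples with $q\to\infty$. Pass to the C\*-algebra of bounded sequences of matrices modulo those tending to zero in norm. The $6m$ coordinates of $x_h,x_{h'}$ have commutators of norm at most $2/q$, and $\sum_a(x^a_{h,l})^2\preceq1+2/q$. Their images therefore commute and have joint spectrum in $\mathbb B^m\times\mathbb B^m$.

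By functional calculus, the image of $A^h_\Delta$ is positive and invertible, so its inverses along the sequence are eventually bounded. The other three inequalities hold in the quotient with margin at least $1/2$. They therefore hold far along the sequence, a contradiction. ∎

Fix $\beta=\max\{3mW^2,\,4C_0|\mathcal D|/T\}$. Then fix $q\ge8m\beta/T$ large enough for the lemma. Neither depends on $N$.

### 4.2 The background and its record

Let $(O_e)$ list all the operators $A^h_\Delta$, together with the couplings
$$\Gamma^l_{ij}=\sum_a\sigma^a_{l,i}\sigma^a_{l,j}\qquad(i<j).$$
Let $\chi(\mu)$ be a smooth function of $L^2$ norm one, supported where every coordinate $\mu_e$ lies in $[0,1/(2N)]$. Draw $J=(J_e)$ with density $|\hat\chi(J)|^2$. Let $H_0$ be the traceless part of $S_J=\sum_eJ_eO_e$. Under the alternative, $H=H_0+\Delta^g$ with $g$ and $\Delta$ uniform. In this section, $\mathbb E$ averages over $g$ and $\Delta$.

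Choose $\Lambda$ so that the norm promise holds with probability at least $1-1/N$. Take a tester for $(mN,\Lambda)$, and fix its classical randomness so that its acceptance probabilities on the two ensembles differ by at least $1/3-2/N$.

As usual, the tester has a finite-dimensional workspace and finitely many queries and outcomes. Defer its measurements, and let finished branches run $H_0$ on a scratch register. It then applies unitary gates at finitely many fixed times in $[0,T]$. Between gates, up to a global phase, it evolves under $S_J+\Pi\Delta^g$, where the workspace projector $\Pi$ selects the device $H$.

Let $\psi_{g,\Delta}(t,J)$ be its state. Let $u=u_{g,\Delta}(t,\mu)$ be the unitary inverse Fourier transform of $\hat\chi(J)\psi_{g,\Delta}(t,J)$. It is a Schwartz function of $\mu$, and between gates
$$\partial_tu=-\sum_eO_e\partial_{\mu_e}u-i\Pi\Delta^gu.$$
Define $u^0$ in the same way with $\Delta=0$, and put $\delta=u-u^0$.

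For a smooth real function $c(t,\mu)$, define the operator
$$\dot c=\partial_tc+\sum_e(\partial_{\mu_e}c)\,O_e.$$
The dot obeys the product and chain rules. Suppose $\partial_tv=-\sum_eO_e\partial_{\mu_e}v+s$, and likewise for $v'$ with source $s'$. Integration by parts gives
$$\frac d{dt}\int c\,\langle v|v'\rangle\,d\mu=\int\langle v|\dot c|v'\rangle\,d\mu+\int c\,\big(\langle s|v'\rangle+\langle v|s'\rangle\big)\,d\mu.\tag{1}$$
Gates preserve $\langle v|v'\rangle$, so (1) can be integrated over $[0,T]$.

Let $z^h_\Delta$ be the coordinate of $\mu$ belonging to $A^h_\Delta$. Let $M^l$ be the symmetric $N\times N$ matrix with diagonal entries $1+3t$, whose $(i,j)$ entry for $i<j$ is the coordinate belonging to $\Gamma^l_{ij}$. For $\alpha\in\mathbb R^N$,
$$\dot z^h_\Delta=A^h_\Delta,\qquad(\alpha^{\mathsf T}M^l\alpha)^{\boldsymbol\cdot}=\sum_a\Big(\sum_i\alpha_i\sigma^a_{l,i}\Big)^2\succeq0.\tag{2}$$

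**Lemma 4.3 (Support).** Both $u$ and $u^0$ vanish outside the compact set $\Omega$ on which
$$M^l\succeq I/2,\qquad z^h_\Delta\ge0,\qquad\operatorname{avg}_\Delta z^h_\Delta\le2t+1/N$$
for all $l,h,\Delta$. On $\Omega$ we have $|M^l_{ij}|\le4$.

*Proof.* The set is cut out by affine inequalities $\ell\ge0$ that hold on the initial support and satisfy $\dot\ell\succeq0$. Let $\theta$ be smooth, bounded and nonincreasing, positive on $(-\infty,0)$ and zero elsewhere. By (1), $\int\theta(\ell)\|u\|^2d\mu$ is nonincreasing. It starts at zero, so it stays zero. The last claim holds because $M^l\succeq0$ has diagonal entries at most 4. ∎

From now on, functions of $(t,\mu)$ need only be defined near $\Omega$.

### 4.3 Dependence on a hidden position

Fix a block $l$, and drop it from the notation. Fix $\Delta$ and all coordinates of $g$ except $i=g_l$. For $v\in\{u,u^0\}$, this leaves a family $v_1,\dots,v_N$.

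Put $G_{ij}=e^{M_{ij}}$. By the Schur product theorem, $G\succeq\mathbf 1\mathbf 1^{\mathsf T}+M\succ0$. Define
$$\varrho_v(t,\mu)=\sum_{i,j}(G^{-1})_{ij}|v_i\rangle\langle v_j|.$$

**Lemma 4.4 (Domination).** There is $C$, depending only on $W$, such that:

1. $|v_i\rangle\langle v_i|\preceq e^4\varrho_v$ for every $i$;
2. $\int\operatorname{Tr}\varrho_v\,d\mu\le C$ at every time;
3. $\big|\int_0^T\!\int\operatorname{Tr}(\dot\phi\,\varrho_v)\,d\mu\,dt\big|\le C\sup_\Omega|\phi|$ for every smooth real $\phi$.

*Proof.* Write $v=G^{1/2}\tilde v$, so that $\varrho_v=\sum_j|\tilde v_j\rangle\langle\tilde v_j|$. Item 1 follows from Cauchy–Schwarz and $G_{ii}\le e^4$.

Put $y=G^{-1}v$ and $\|y\|_G^2=\sum_{ij}G_{ij}\langle y_i|y_j\rangle$, so that $\|y\|_G^2=\operatorname{Tr}\varrho_v$. Let $\sigma^ay$ denote the family $(\sigma_i^ay_i)_i$. We have $\dot G_{ij}=G_{ij}\sum_a\sigma_i^a\sigma_j^a$, including for $i=j$. Differentiating the inverse gives
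$$\sum_{ij}\langle v_i|(G^{-1})^{\boldsymbol\cdot}_{ij}|v_j\rangle=-X,\qquad X:=\sum_a\|\sigma^ay\|_G^2.$$

Write $\Pi\Delta^g=V_0+\sum_a\sigma_i^aV_a$. The operators $V_0,\dots,V_3$ are Hermitian, do not depend on $i$, commute with block $l$, and have norm at most $W$. For $v=u^0$, take them to be zero. The source terms in (1) contribute
$$Y=2\operatorname{Im}\sum_{ij}G_{ij}\Big\langle y_i\Big|V_0+\sum_a\sigma^a_iV_a\Big|y_j\Big\rangle.$$
The sum involving $V_0$ is real. Hence
$$|Y|\le2W\sum_a\|\sigma^ay\|_G\|y\|_G\le X/2+6W^2\operatorname{Tr}\varrho_v.$$
Applying (1) with weights $\phi\,(G^{-1})_{ij}$ gives
$$\frac d{dt}\int\phi\operatorname{Tr}\varrho_v=\int\operatorname{Tr}(\dot\phi\,\varrho_v)+\int\phi\,(Y-X).$$

Initially all $v_i$ agree, and $\mathbf 1^{\mathsf T}G^{-1}\mathbf 1\le1$, so $\int\operatorname{Tr}\varrho_v\le1$. Taking $\phi=1$, Grönwall's inequality proves item 2 and bounds $\iint X$. This also bounds $\iint|Y|$. Item 3 follows by integrating the identity for general $\phi$. ∎

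### 4.4 Predicting a hidden qubit

For $0<\eta<1$, define in each block
$$R=\Big(I+\frac M{\eta N}\Big)^{-1},\qquad K=MR=\eta N(I-R).$$
Split $\sigma_i^a=p_i^a+r_i^a$ into a prediction and a residual:
$$p^a_i=\eta^{-1}\operatorname{avg}_jK_{ij}\sigma_j^a,\qquad r_i^a=\sum_jR_{ij}\sigma_j^a.$$
We add a subscript $\eta$ when needed. Both $R_\eta$ and $K_\eta$ increase with $\eta$. Completing the square and differentiating the resolvent give
$$K_{ii}=\min_{\alpha\in\mathbb R^N}\big\{(e_i-\alpha)^{\mathsf T}M(e_i-\alpha)+\eta N|\alpha|^2\big\},\qquad\dot K_{ij}=\sum_ar_i^ar_j^a.\tag{3}$$
Since $0\preceq K\preceq M$ and $K\preceq\eta N$, we have $\operatorname{Tr}K^2\le4\eta N^2$. Thus
$$|K_{ij}|\le4,\qquad\operatorname{avg}_{ij}|K_{ij}|\le2\sqrt\eta.\tag{4}$$

Call a smooth real function $c$ *tame* if $|c|$ and $\|\dot c\|_{\rm op}$ are bounded on $\Omega$, uniformly in $N$ and in all indices. The functions $M_{ij}$, $G_{ij}$ and $z^h_\Delta$ are tame. So is $K_{ij}$ for fixed $\eta$, because $\|r_i^a\|_{\rm op}\le1+4/\eta$.

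An *$l$-tame family* is a sum of boundedly many families, indexed by $(g,\Delta)$, of the form
$$\operatorname{avg}_\gamma\,c_{\gamma,g,\Delta}\,F_{\gamma,g,\Delta}\,v_{g,\Delta}.$$
Here $\gamma$ ranges over a finite set, $c$ is tame, and $v\in\{u,u^0\}$. The operators $F$ are uniformly bounded and **do not depend on $g_l$**.

Write $(v,v')=\mathbb E\int_0^T\!\int\langle v|v'\rangle\,d\mu\,dt$ and $\|v\|_*^2=(v,v)$. In such expressions, $p_l^a$ and $r_l^a$ refer to qubit $g_l$ of block $l$. Let $\operatorname{Lim}$ be the limit as $N\to\infty$ along a fixed nonprincipal ultrafilter.

**Lemma 4.5 (Residuals are negligible).** There is a function $\epsilon(\eta)$, tending to zero with $\eta$, such that for every $l$-tame family $s$ and every $b\in\{u,u^0,\delta\}$,
$$\operatorname{Lim}|(s,r^a_{l,\eta}b)|\le\epsilon(\eta)\operatorname{Lim}\|s\|_*.$$
Moreover, $\|p^a_{l,\eta}b\|_*$ is bounded uniformly in $N$ and $\eta$.

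*Proof.* By linearity, assume $b\in\{u,u^0\}$.

*A fixed family.* We first show that
$$|(s,r^a_{l,\eta}b)|\le C_s\eta^{1/4},\tag{5}$$
with $C_s$ independent of $N$ and $\eta$. Fix one summand of $s$, and fix $\gamma$, $\Delta$ and the other coordinates of $g$. In the notation of Lemma 4.4,
$$\operatorname{avg}_ic_i\langle Fv_i|r_i^ab_i\rangle=\sum_{j,j'}\langle F\tilde v_j|\Xi_{jj'}\tilde b_{j'}\rangle,\qquad\Xi=N^{-1}G^{1/2}\operatorname{diag}(c_ir_i^a)\,G^{1/2}.$$
The entries of $\Xi$ are diagonal in a common eigenbasis of the $\sigma_j^a$. On each basis vector, bound the operator norm of the resulting scalar matrix by its Hilbert–Schmidt norm. The modulus of the expression is then at most
$$\|F\|_{\rm op}(\operatorname{Tr}\varrho_v)^{1/2}(\operatorname{Tr}Q^a\varrho_b)^{1/2},\qquad Q^a=\operatorname{avg}_{ij}G_{ij}^2c_ic_jr_i^ar_j^a\succeq0.$$
Take $\phi=\operatorname{avg}_{ij}G_{ij}^2c_ic_jK_{ij}$. By (3), (4) and tameness, $|\phi|=\mathcal O(\sqrt\eta)$ and $\dot\phi=\sum_aQ^a+\mathcal O(\sqrt\eta)$ in operator norm. Lemma 4.4 gives $\iint\operatorname{Tr}Q^a\varrho_b=\mathcal O(\sqrt\eta)$. Cauchy–Schwarz now proves (5).

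*Uniformity over families.* For a real symmetric matrix $S$, write $S[\sigma^a]=N^{-1}\sum_{ij}S_{ij}\sigma_i^a\sigma_j^a$. This map preserves the semidefinite order and sends $I$ to $I$. Therefore
$$\vartheta(\eta)=\operatorname{Lim}\mathbb E\iint\operatorname{Tr}\big(R_\eta[\sigma^a]\,\varrho_b\big)$$
is bounded and nondecreasing. For $\eta'<\eta$ we have $(R_\eta-R_{\eta'})^2\preceq R_\eta-R_{\eta'}$. Item 1 of Lemma 4.4 gives
$$\operatorname{Lim}\|(r^a_{l,\eta}-r^a_{l,\eta'})b\|_*^2\le e^4\big(\vartheta(\eta)-\vartheta(0+)\big).$$
Combine this with (5) at $\eta'$, and let $\eta'\to0$. This proves the first claim, with $\epsilon$ independent of $s$. The second follows from items 1 and 2 of Lemma 4.4 and $(I-R)^2\preceq I$. ∎

### 4.5 A potential for the accumulated signal

The recorded error of panel $h$ in predicting the hidden qubits is
$$L_{g,h}=\sum_l(e_{g_l}-\mathbf 1_{C_l}/q)^{\mathsf T}M^l(e_{g_l}-\mathbf 1_{C_l}/q)\in[0,16m].$$
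For a parameter $\lambda>0$, define
$$Z_{g,\Delta}=T-\frac1\lambda\log\operatorname{avg}_he^{-\lambda(z^h_\Delta+\beta L_{g,h})}-\beta\sum_lK^l_{g_lg_l}.$$
Let $\omega_h\propto e^{-\lambda(z^h_\Delta+\beta L_{g,h})}$, normalized so that $\operatorname{avg}_h\omega_h=1$. These weights depend on $g$ and $\Delta$, are tame, and do not depend on $\eta$. By Lemma 2.3, the logarithmic term of $Z$ equals
$$\min_{\omega'}\operatorname{avg}_h\omega'_h\big(z^h_\Delta+\beta L_{g,h}+\lambda^{-1}\log\omega'_h\big),\tag{6}$$
where the minimum is over densities and is attained at $\omega$.

**Lemma 4.6 (Size of the potential).** One can choose $\lambda$ so that, for all sufficiently small $\eta$, we have $Z\ge0$ on $\Omega$ and
$$\operatorname{Lim}\mathbb E\int Z(T,\mu)\,\|u^0(T,\mu)\|^2d\mu\le4T.$$

*Proof. Lower bound.* The vector $\alpha_l=\operatorname{avg}_h\omega_h\mathbf 1_{C_l}/q$ has nonnegative entries that sum to one and are at most $\max_h\omega_h/N$. So $\eta N|\alpha_l|^2\le\eta\max_h\omega_h$. In (6), drop the nonnegative contributions of $z$ and of the entropy. Convexity and (3) then give $Z\ge T-\beta m\eta\max_h\omega_h$. For fixed $\lambda$, this is nonnegative when $\eta$ is small.

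*Upper bound.* Put $\zeta=T/(88\beta m^2)$. The function
$$\eta\mapsto\operatorname{Lim}\int\|u^0(T,\mu)\|^2\sum_lN^{-1}\operatorname{Tr}K^l_\eta\,d\mu$$
is bounded and monotone. Choose $\eta_0$ so that it varies by at most $\zeta$ on $(0,\eta_0]$.

Fix $\mu$ and a block. Write $M$ as the Gram matrix of vectors $\xi_i$ of length at most 2. At most $4/(\zeta\eta_0)$ eigenvalues of $M$ exceed $\zeta\eta_0N$. The others sum to at most $(1+\zeta)\operatorname{Tr}K_{\eta_0}$.

Project the $\xi_i$ onto the principal axes of the large eigenvalues. Partition $[N]$ into at most $L_0=L_0(\zeta,\eta_0)$ cells on which these projections have squared diameter at most $\zeta$. If $\bar\xi_i$ is the centroid of the cell containing $i$, then
$$\operatorname{avg}_i|\xi_i-\bar\xi_i|^2\le N^{-1}\operatorname{Tr}K_{\eta_0}+5\zeta.$$

Call $g$ *good* if each $g_l$ lies in a cell of size at least $\zeta N/L_0$. All but a fraction $m\zeta$ of the tuples are good. For good $g$, let $\omega'$ choose each $C_l$ uniformly inside the cell of $g_l$. For large $N$, its relative entropy is at most $mq\log(2L_0/\zeta)$. Its mean value of $L_{g,h}$ is at most $\sum_l|\xi_{g_l}-\bar\xi_{g_l}|^2+4m/q$. For other $g$, take $\omega'=1$.

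This choice does not depend on $\Delta$. So (6) and Lemma 4.3 give, at time $T$,
$$\mathbb EZ\le3T+\frac1N+\beta\Big(\sum_l\frac{\operatorname{Tr}(K^l_{\eta_0}-K^l_\eta)}N+21m^2\zeta+\frac{4m}q\Big)+\frac{mq}\lambda\log\frac{2L_0}\zeta.$$
Integrate against $\|u^0\|^2$ and take $\operatorname{Lim}$. For $\eta\le\eta_0$, the term with $\beta$ contributes at most $3T/4$. Choose $\lambda$ so that the last term is at most $T/4$. ∎

### 4.6 Putting everything together

*Proof of Theorem 4.1.* Put $w=e^{-Z}\le1$, which is tame for fixed $\eta$. Below, $o(1)$ denotes a quantity whose $\operatorname{Lim}$ tends to zero as $\eta\to0$. Define
$$y^a_{h,l}=p_l^a-x^a_{h,l},\qquad\bar A=\operatorname{avg}_h\omega_hA^h_\Delta,\qquad\bar B=\operatorname{avg}_h\omega_hB^h_\Delta,$$
$$\mathcal E(v)=\sum_{l,a}\big(v,\;w\operatorname{avg}_h\omega_h(y^a_{h,l})^2\,v\big).$$

*Growth of the potential.* We have $\sigma^a_{l,g_l}-x^a_{h,l}=r_l^a+y^a_{h,l}$, and the two summands commute. By (2) and (3),
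$$\dot Z=\bar A+\beta\sum_{l,a}\operatorname{avg}_h\omega_h\big((y^a_{h,l})^2+2y^a_{h,l}r_l^a\big).$$
For $v\in\{u^0,\delta\}$, the family $w\operatorname{avg}_h\omega_hy^a_{h,l}v$ is $l$-tame, by the formula defining $p$. Its norm is bounded uniformly in $\eta$, by the last claim of Lemma 4.5. The first claim of that lemma therefore gives
$$(v,w\dot Zv)=(v,w\bar Av)+\beta\mathcal E(v)+o(1).\tag{7}$$
By (1), $(u^0,w\dot Zu^0)$ is the total decrease of $\mathbb E\int w\|u^0\|^2d\mu$, which is at most one. Hence
$$\beta\mathcal E(u^0)\le1+o(1).\tag{8}$$

*The weighted distance.* Let $\Phi=\mathbb E\int w\|\delta\|^2d\mu$ at time $T$. The source term for $\delta$ is $-i\Pi\Delta^g(\delta+u^0)$, and $\delta$ starts at zero. So (1) gives
$$\Phi=-(\delta,w\dot Z\delta)+2\operatorname{Im}(\delta,w\Pi\Delta^gu^0).$$
Replacing the hidden qubits by panel averages, one block at a time, gives
$$\Delta^g=\Delta^h+\sum_{l,a}(r_l^a+y^a_{h,l})F^a_{h,l}.$$
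Here $F^a_{h,l}$ acts on the other blocks, does not depend on $g_l$, and has norm at most $W$. Average this identity with weights $\omega_h$.

The terms containing $r$ contribute $o(1)$ by Lemma 4.5, since $w\operatorname{avg}_h\omega_h\Pi F^a_{h,l}u^0$ is $l$-tame and has norm at most $W$. For the other terms, use
$$2|\langle\delta|\Pi\Delta^h|u^0\rangle|\le\langle\delta|A^h_\Delta|\delta\rangle+\langle u^0|B^h_\Delta|u^0\rangle,$$
$$2|\langle y^a_{h,l}\delta|\Pi F^a_{h,l}u^0\rangle|\le\beta\|y^a_{h,l}\delta\|^2+W^2\|u^0\|^2/\beta.$$
The terms in $\delta$ cancel against (7). Since $\beta\ge3mW^2$,
$$\Phi\le(u^0,w\bar Bu^0)+T+o(1).\tag{9}$$

*Removing the dependence of the panel on $\Delta$.* At each $(t,\mu,g)$, let $\Delta_*$ maximize $w_{g,\Delta}$. Apply the last inequality of Lemma 4.2, drawing $h$ from the weights of $\Delta$ and $h'$ from those of $\Delta_*$. The law of $h'$ is the same for every $\Delta$, and $\operatorname{avg}_\Delta w_{g,\Delta}B^{h'}_\Delta\preceq2$.

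We also have $(x^a_{h,l}-x^a_{h',l})^2\preceq2(y^a_{h,l})^2+2(y^a_{h',l})^2$. In the term with $y_{h'}$, replace $w_{g,\Delta}$ by the larger $w_{g,\Delta_*}$, and then bound the contribution of $\Delta_*$ by the sum over $\mathcal D$. With (8), this gives
$$(u^0,w\bar Bu^0)\le3T+2C_0(1+|\mathcal D|)\,\mathcal E(u^0)\le4T+o(1).$$
So $\Phi\le5T+o(1)$ by (9).

*The final states.* At time $T$, split $u^0=\sqrt w\,u^0+(1-\sqrt w)u^0$. We have $(1-\sqrt w)^2\le Z/2$ and $\int\|\delta\|^2d\mu\le4$. Cauchy–Schwarz and Lemma 4.6 give
$$\tfrac12\,\mathbb E\int\|\delta\|^2d\mu=-\operatorname{Re}\mathbb E\int\langle u^0|\delta\rangle\,d\mu\le\sqrt{5T}+2\sqrt{2T}+o(1).$$
The left side does not depend on $\eta$, so $\operatorname{Lim}\mathbb E\int\|\delta\|^2d\mu<0.1$.

By Plancherel's theorem, $\mathbb E\int\|\delta\|^2d\mu$ is the mean squared distance between the tester's final states under the two hypotheses. Its acceptance probabilities therefore differ by at most $\sqrt{0.1}<1/3$ for arbitrarily large $N$. This contradicts the advantage $1/3-2/N$. ∎

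## 5 Hard discrepancies

### 5.1 A single Pauli string

*Proof of the lower bound in Theorem 1.2.* Take $m=k$ and $\mathcal D=\{\varepsilon P:P\in\{X,Y,Z\}^{\otimes k}\}$. Then
$$\operatorname{avg}_\Delta f_\Delta(x)^2=\varepsilon^2\prod_l\frac{|x_l|^2}3\le\varepsilon^23^{-k}.$$
Apply Theorem 4.1 with the constant polynomials $A_\Delta=\nu=\varepsilon3^{-k/2}$. ∎

### 5.2 An arbitrary discrepancy in a hidden frame

*Proof of the lower bound in Theorem 1.3.* Choose $\Delta$ on $m$ qubits with $\|\Delta\|_F=\varepsilon$ and $\mathbb E|f_\Delta|\le2\varepsilon/\kappa_k$ on $(S^2)^m$. Let $\Delta'$ be its conjugate by independent Haar-random single-qubit unitaries. This preserves locality and the Frobenius norm.

Since $|f_{\Delta'}|$ is convex in each $x_l$, we have $\mathbb E_{\Delta'}|f_{\Delta'}(x)|\le2\varepsilon/\kappa_k$ for all $x\in\mathbb B^m$. These functions are uniformly Lipschitz. By the law of large numbers on a finite net, some finite sample $\mathcal D$ has $\operatorname{avg}_{\Delta'}|f_{\Delta'}|\le3\varepsilon/\kappa_k$ throughout $\mathbb B^m$.

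By Weierstrass approximation, choose polynomials with $|f_{\Delta'}|<A_{\Delta'}\le|f_{\Delta'}|+\varepsilon/\kappa_k$. Theorem 4.1 applies with $\nu=4\varepsilon/\kappa_k$. ∎

### 5.3 A squared Hermite polynomial along hidden axes

For Theorem 1.1 the background must itself be $k$-local, so the polynomials $A_\Delta$ must have degree at most $k$.

*Proof of Theorem 1.1(1).* Let $d=\lfloor k/2\rfloor$, and let $m\ge k/\tau$ be large. For $v\in\{\pm e_1,\pm e_2,\pm e_3\}^m$, put
$$\Delta_v=\sum_{r=1}^d\binom dr\frac{(2r)!}{r!}\Big(\frac3m\Big)^r\sum_{|S|=2r}\ \prod_{l\in S}v_l\cdot\sigma_l.$$
This operator is traceless and $k$-local. By symmetry it is $(k/m)$-delocalized.

*The Frobenius norm.* The norm does not depend on $v$. As $m\to\infty$,
$$\|\Delta_v\|_F^2\to\sum_{r=1}^d\binom dr^2\binom{2r}r9^r\ge\frac{49^d}{2\sqrt d}\sum_{r=1}^d\Pr[\mathrm{Bin}(d,\tfrac67)=r]^2=\Omega\Big(\frac{49^d}d\Big).$$
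The inequality uses $\binom{2r}r\ge4^r/(2\sqrt r)$. The last step holds because the binomial distribution puts constant mass on $\mathcal O(\sqrt d)$ positive integers.

*A positive polynomial.* For $x\in\mathbb B^m$, put
$$y_l=\sqrt{3/m}\;v_l\cdot x_l,\qquad P_j=\sum_ly_l^j,\qquad s=\frac1m\sum_l|x_l|^2\le1.$$
Let $\xi$ be standard Gaussian. Define $\mathrm{He}_j(y;s)=\mathbb E(y+i\sqrt s\,\xi)^j$ and $\mathrm{He}_j(y)=\mathrm{He}_j(y;1)$. We use the standard identities
$$\frac{\mathrm{He}_d^2}{d!}=\sum_{r=0}^d\binom dr\frac{\mathrm{He}_{2r}}{r!},\qquad\mathrm{He}_j(y;s)=\mathbb E\,\mathrm{He}_j(y+\sqrt{1-s}\,\xi).$$
They show that
$$A_v(x):=1+\sum_{r=0}^d\binom dr\frac{\mathrm{He}_{2r}(P_1;s)}{r!}=1+\frac{\mathbb E\,\mathrm{He}_d(P_1+\sqrt{1-s}\,\xi)^2}{d!}\ge1.$$
Each $\mathrm{He}_{2r}(P_1;s)$ is a combination of terms $P_1^{2r-2j}s^j$. So $A_v$ is a polynomial in $x$ of degree at most $2d\le k$.

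*Comparison with the energy.* By Newton's identities, $j!\sum_{|S|=j}\prod_{l\in S}y_l$ equals $\mathrm{He}_j(P_1;P_2)$ plus a fixed polynomial in $P_1,\dots,P_j$ whose every term contains some $P_i$ with $i\ge3$.

For uniform $v$, the following hold uniformly in $x$:

- every moment of $P_1$ is bounded independently of $m$;
- $P_2\in[0,3]$ has mean $s$ and variance $\mathcal O(1/m)$;
- $|P_i|\le3^{i/2}m^{1-i/2}$ for $i\ge3$.

Consequently $A_v=2+f_{\Delta_v}+\rho_v$, where $\sup_x\mathbb E_v\rho_v^2\to0$ as $m\to\infty$.

Since $\mathbb E_vf_{\Delta_v}=0$, we get $\mathbb E_vA_v\to2$ uniformly in $x$. Since $A_v\ge1$, we have $|A_v-2|\le A_v$, and hence $f_{\Delta_v}^2/A_v\le2A_v+2\rho_v^2$. For large $m$, the hypotheses of Theorem 4.1 thus hold with $\nu=5$ and $D\le k$.

Multiply every $\Delta_v$ and $A_v$ by $\varepsilon/\|\Delta_v\|_F$. Both $H$ and $H_0$ are $k$-local, and the required time is at least
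$$\frac{\|\Delta_v\|_F}{60000\,\varepsilon}=\Omega\Big(\frac{7^{k/2}}{\sqrt k\,\varepsilon}\Big).\qquad∎$$

## A Deferred proofs

### A.1 Proof of Proposition 3.3 (Gaussian inequality)

We use two facts about a standard Brownian motion $B$ on $[0,1]$, due to Föllmer; see [Leh13, Proposition 1 and Theorem 2].

1. For an adapted drift $b$, the law of $B_1+\int_0^1b_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1|b_t|^2dt$ with respect to the standard Gaussian.
2. Every law of finite relative entropy arises in this way with equality, on a suitable filtered probability space.

Assume $F\ne0$, and put $\mathcal N^2=\sum_S3^{|S|}F_S^2$. By orthogonality of monomials, $|F(\sqrt2x+ix')|^2/\mathcal N^2$ is a probability density with respect to the standard Gaussian law of $(x,x')$. Let $(X,X')$ have this density, and let $\mathcal H$ be its relative entropy. Then
$$\mathbb E\log|F(\sqrt2X+iX')|=\log\mathcal N+\mathcal H/2.\tag{10}$$
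By the second fact, we may write $X=B_1+U$ and $X'=B_1'+U'$, where
$$U=\int_0^1b_t\,dt,\qquad U'=\int_0^1b'_t\,dt,\qquad\mathcal H=\tfrac12\mathbb E\int_0^1(|b_t|^2+|b'_t|^2)\,dt.$$

Adjoin an independent Brownian motion $B''$. Put $V=(B+2\sqrt2B'')/3$ and $V'=(2\sqrt2B-B'')/3$. Then $V,V',B'$ are independent standard Brownian motions in the joint filtration. Define
$$Y_\theta=\frac{\sqrt2\,V_1+\sqrt7\,V'_1\cos\theta+\sqrt7\,B'_1\sin\theta}3+\sqrt{\frac78}\,U\cos\theta+\frac{\sqrt7}3\,U'\sin\theta.$$
For real $\theta$, the first term is the endpoint of a standard Brownian motion. The first fact and Lemma 2.3 give
$$\mathbb E\log|F(Y_\theta)|\le\log\mathbb E|F(Y)|+\frac12\mathbb E\int_0^1\Big|\sqrt{\tfrac78}\,b_t\cos\theta+\tfrac{\sqrt7}3\,b'_t\sin\theta\Big|^2dt.\tag{11}$$

For each outcome, $e^{ik\theta}F(Y_\theta)$ is a polynomial in $e^{i\theta}$. At $e^{i\theta}=1/\sqrt7$ we have $\cos\theta=4/\sqrt7$ and $\sin\theta=3i/\sqrt7$, so $Y_\theta=\sqrt2X+iX'$. Let $\pi$ be the Poisson measure of the point $1/\sqrt7$ on the unit circle. By subharmonicity,
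$$\log|F(\sqrt2X+iX')|\le k\log\sqrt7+\int\log|F(Y_\theta)|\,d\pi(\theta).\tag{12}$$

Under $\pi$, the means of $\cos^2\theta$, $\sin^2\theta$ and $\sin\theta\cos\theta$ are $4/7$, $3/7$ and $0$. The $\pi$-average of the last term of (11) is therefore
$$\frac12\mathbb E\int_0^1\Big(\frac{|b_t|^2}2+\frac{|b'_t|^2}3\Big)dt\le\frac{\mathcal H}2.$$
Take expectations in (12); the positive parts of the logarithms are integrable, so the integrals may be interchanged. Substituting (10) and (11), the terms $\mathcal H/2$ cancel. This leaves $\log\mathcal N\le k\log\sqrt7+\log\mathbb E|F(Y)|$. ∎
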